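# Fisher Information and the Sampling Error of Many Interacting Worlds

Claude

*Autonomous unpublished manuscript*

A random sample of size $N$ is moved by Hamilton's equations, with a smoothing spline estimate of its own Fisher information added to the potential energy. For smooth solutions of the Schrödinger equation without zeros, on a torus of any dimension and with or without spin, smooth averages over the moving sample are proved to be asymptotically normal and efficient estimates of the quantum expectations. The limiting variance is explicit and never exceeds the quantum variance. Up to terms of order $N^{-1+\kappa}$, where $\kappa$ is small for splines of high order, the whole error amounts to a change of the initial wave function.

**Problem.** Draw $N$ points from a density and let them move with their estimated Fisher information as a potential. Find the asymptotic distribution of averages over the points at a later time.

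Huber [10], answering Tukey, estimated the Fisher information $I(F)$ from finitely many points of $F$ by spline interpolation. The same estimation problem occurs in mechanics, since the kinetic energy of a scalar wave function is that of a classical fluid plus $I/8$. Hall, Deckert and Wiseman [8] proposed to replace the wave function by $N$ classical "worlds", sampled from the quantum density and interacting through an estimate of $I/8$. They argued heuristically that quantum expectations are recovered as $N\to\infty$, and raised the question of deviations for finite $N$. Related numerical methods are in [4], [6], [9] and [17]. The published limit theorems known to me for such models, beginning with McKeague and Levin [11], concern stationary configurations. Here the error of a moving sample is determined to first order.

Interpolation cannot be used for random points. On the line $I(F)\ge4\sup(F')^2$, and the smallest spacing of a sample from a smooth density is $O_P(N^{-2})$. Hence Huber's spline through the points $(x_{(j)},j/(N+1))$ has information of order at least $N^2$. We keep instead his variational definition of $I$, in the form
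$$I(F)/8=\sup_B\Big\{-\tfrac12\int(B'+B^2)\,dF\Big\},$$
and add a roughness penalty, as Cox [3] did in estimating the score.

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ and $\mathcal H=-\frac12\Delta+V$, where $V$ is a field of Hermitian $k\times k$ matrices on $\mathbb T$. We assume $V$ smooth, which always means $C^\infty$. A *world* is a triple $(x,v,z)\in\mathbb T\times\mathbb R^d\times\mathbb C^k$ with $|z|=1$. The vector $z$ is a classical spin, as in the hydrodynamics of Takabayasi [14]; for $k=1$ it plays no role.

We write "ave" for the average over $N$ worlds, each field being evaluated at the position of the world, and put $R(B)=\operatorname{ave}\langle z,Bz\rangle$. Inner products are conjugate linear in the first argument. Repeated indices $a,b$ are summed from $1$ to $d$.

Fix an integer $m\ge d+3$ and put
$$\kappa=\frac{d+2}{2m}<\frac12 .$$
For $d$-tuples $B=(B_a)$ of Hermitian fields in the Sobolev space $H^m$, let
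$$(B,B')_m=\int\operatorname{tr}\big(B_a(1-\Delta)^mB'_a\big)\,dx,\qquad \Lambda(B)=\tfrac12(\partial_aB_a+B_aB_a).$$
For $0<\varepsilon\le1$ define
$$U=\max_B\big\{-R(\Lambda(B))-\tfrac12\varepsilon\|B\|_m^2\big\},\tag{1}$$
and let $\hat S$ be the maximizer. The worlds move with the Hamiltonian $\sum_j\big(\frac12|v_j|^2+\langle z_j,V(x_j)z_j\rangle\big)+NU$, so that each of them obeys
$$\frac{dx}{dt}=v,\qquad \frac{dv_a}{dt}=-\langle z,\partial_a(V-\Lambda(\hat S))z\rangle,\qquad i\frac{dz}{dt}=(V-\Lambda(\hat S))z .\tag{2}$$
No wave function occurs in these equations.

Now let $\Psi(t)=e^{-it\mathcal H}\Psi(0)$ be a smooth solution with unit $L_2$-norm and **without zeros on $[0,T]\times\mathbb T$**. Put
$$\rho=|\Psi|^2,\qquad \rho_0=\rho(0,\cdot),\qquad e=\Psi/|\Psi|,\qquad Q=1-ee^*,\qquad u_a=\operatorname{Im}\langle e,\partial_ae\rangle .$$
The worlds are always started with
$$v=u(0,x),\qquad z=e(0,x).\tag{3}$$
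To each world belongs a Bohmian path $X$, given by $dX/dt=u(t,X)$, $X(0)=x(0)$.

An *observable* is a function $f=\langle z,O(x)z\rangle+\eta(x)\cdot v$, where $O$ is a smooth Hermitian field and $\eta$ a smooth real vector field. Its quantum counterpart is $\hat f=O-i(\eta\cdot\nabla+\frac12\operatorname{div}\eta)$. We write $\|f\|$ for the $C^r$-norm of $(O,\eta)$, with a sufficiently large $r$ depending only on $d$ and $m$. For $0\le\tau\le T$, let $\theta_N(\tau)$ be $\operatorname{ave}f$ at time $\tau$, and put
$$\theta(\tau)=\int\langle\Psi(\tau),\hat f\Psi(\tau)\rangle\,dx,\qquad 
\varphi_\tau=\frac{\operatorname{Re}\langle\Psi(0),e^{i\tau\mathcal H}\hat f\Psi(\tau)\rangle}{\rho_0}.\tag{4}$$
Then $\int\varphi_\tau\rho_0\,dx=\theta(\tau)$. In the terminology of [1], $\varphi_\tau$ is the real part of a weak value.

**Theorem.** *In (i) to (iv), let $\varepsilon=1/N$ and let the initial positions be independent with density $\rho_0$.*

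(i) *The worlds follow their Bohmian paths:*
$$\sup_{t\le T}\operatorname{ave}\big(|x-X|^2+|v-u|^2+|Qz|^2\big)=O_P(N^{-1+\kappa}).$$

(ii) *The averages are asymptotically linear in the initial sample:*
$$\sup_{\tau\le T,\ \|f\|\le1}\Big|\theta_N(\tau)-\frac1N\sum_j\varphi_\tau(x_j(0))\Big|=O_P(N^{-1+\kappa}).$$
*Consequently $N^{1/2}(\theta_N(\tau)-\theta(\tau))$ is asymptotically normal with mean $0$ and variance*
$$s^2=\int(\varphi_\tau-\theta(\tau))^2\rho_0\,dx .$$
*Asymptotic normality holds jointly for finitely many times and observables.*

(iii) *The variance $s^2$ is at most the quantum variance $\int|\hat f\Psi(\tau)|^2dx-\theta(\tau)^2$. If $V$ and $e(0,\cdot)$ are regarded as known and $\rho_0$ as unknown, then $\theta_N(\tau)$ is an asymptotically efficient estimate of $\theta(\tau)$.*

(iv) *There is a normalized exact solution $\Psi_N$ of the Schrödinger equation, depending on the initial sample, such that*
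$$\sup_{\tau\le T,\ \|f\|\le1}\Big|\theta_N(\tau)-\int\langle\Psi_N(\tau),\hat f\Psi_N(\tau)\rangle\,dx\Big|=O_P(N^{-1+\kappa}).$$

(v) *If instead $N=n^d$ and $\varepsilon=N^{-(m-1)/d}$, there are nonrandom initial positions, depending only on $\rho_0$ and $N$, for which $|\theta_N(\tau)-\theta(\tau)|\le C\|f\|N^{-(m-1)/d}$ for all $f$ and all $\tau\le T$.*

By (iii), no other interaction between randomly drawn worlds can give a regular estimate with smaller asymptotic variance. By (iv), smooth observables show no departure from Schrödinger dynamics at the order $N^{-1/2}$. The next statement describes the scope of the assumption on zeros.

**Corollary.** (a) *If $2k>d+1$, the Theorem applies for every $T$ to a dense $G_\delta$ set of smooth normalized initial states. This includes $p\ge2$ distinguishable particles of spin $\frac12$ in a periodic three-dimensional box with smooth interactions, where $d=3p$ and $k=2^p$.*

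(b) *Let $\Psi$ be any smooth normalized solution, with or without zeros, let $\eta=0$, and let $0<\delta<1$. Worlds with $k+1$ spin components then yield an estimate of $\theta(\tau)$ which is asymptotically normal at the rate $N^{-1/2}$, with variance at most $(1-\delta)^{-1}\int|O\Psi(\tau)|^2dx-\theta(\tau)^2$.*

Two known ideas enter the proof. The first is the relative energy method, used for quantum fluids in [7] and for particle approximations of barotropic fluids in [5]. The second is to obtain fluctuations from a linearized equation once the quadratic error is $o(N^{-1/2})$, as Oelschläger [13] did for interacting diffusions. The fluctuation theorem of Braun and Hepp [2] for Hamiltonian particles requires a fixed smooth pair force, whereas here the limiting force contains third derivatives of the density. That difficulty is handled by Lemma 2 and Problem B.

We begin with some identities for $\Psi$. Every smooth $\mathbb C^k$-valued field $y$ can be written as
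$$y=(B+i\beta)\Psi,\qquad B\text{ Hermitian},\quad\beta\text{ a real scalar},\tag{5}$$
with $B,\beta$ smooth and real linear in $y$. Indeed, take $\beta=\operatorname{Im}\langle\Psi,y\rangle/\rho$, $y'=(y-i\beta\Psi)/|\Psi|$ and $B=y'e^*+ey'^*-\langle e,y'\rangle ee^*$. In particular $\partial_a\Psi=(S_a+iu_a)\Psi$ with Hermitian $S_a$, and $\langle\Psi,S_a\Psi\rangle=\frac12\partial_a\rho$.

Put $M=V-\Lambda(S)$ and
$$D_a=\partial_a-iu_a-S_a,\qquad D_a^*=-\partial_a+iu_a-S_a,$$
$$D_0=\partial_t+u\cdot\nabla+\tfrac12\operatorname{div}u-\tfrac i2|u|^2+iM .$$
Multiplying out gives $D_a^*D_a=-\Delta+2iu\cdot\nabla+i\operatorname{div}u+|u|^2+2\Lambda(S)$, and therefore
$$\partial_t+i\mathcal H=D_0+\tfrac i2D_a^*D_a .\tag{6}$$
Since $D_a\Psi=0$, also $D_0\Psi=0$.

For a matrix or scalar field $B$ we write
$$\dot B=[D_0,B]=\partial_tB+u\cdot\nabla B+i[M,B].$$
From $D_0\Psi=0$ we obtain $\partial_t\rho+\operatorname{div}(\rho u)=0$ and $\dot Q=0$. The commutators $[D_a,D_0]$, $[D_a,D_b]$ and $[D_a,Q]$ all annihilate $\Psi$. With $F_a=\partial_aM+\dot u_a$, this says
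$$\big(\dot S_a+(\partial_au_b)S_b+\tfrac12\partial_a\operatorname{div}u+iF_a\big)\Psi=0,\tag{7}$$
$$\big(\partial_aS_b-[S_a,S_b]\big)\Psi=\big(\partial_bS_a+i(\partial_bu_a-\partial_au_b)\big)\Psi,\tag{8}$$
$$\big(\partial_aQ+[Q,S_a]\big)\Psi=0.\tag{9}$$
Taking the inner product of (7) with $\Psi$ and then the imaginary part, we find $\langle e,F_ae\rangle=0$. Similarly (9) gives $\langle e,(\partial_aQ)e\rangle=0$.

We shall often use three elementary bounds, valid for unit vectors $z$:
$$\begin{aligned}
|\langle z,Bz\rangle-\langle e,Be\rangle|&\le2|B|\,|Qz|,\\
|Bz|&\le|B|\,|Qz| &&\text{if }Be=0,\\
|\langle z,Bz\rangle|&\le|B|\,|Qz|^2 &&\text{if }Be=0\text{ and }B=B^*.
\end{aligned}\tag{10}$$
The first holds because $zz^*-ee^*$ has trace norm $2|Qz|$. In the other two cases $B=BQ$ and $B=QBQ$, respectively.

Finally, denote the derivative of $\Lambda$ at $B$ by
$$\Lambda_B\Gamma=\tfrac12(\partial_a\Gamma_a+B_a\Gamma_a+\Gamma_aB_a).$$

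**Lemma 1.** *The maximizer $\hat S$ in (1) exists, is unique, belongs to $H^{m+1}$, and satisfies*
$$R(\Lambda_{\hat S}\Gamma)=-\varepsilon(\hat S,\Gamma)_m\quad\text{for all Hermitian }\Gamma\in H^m.\tag{11}$$
*The function $U$ is twice continuously differentiable in the positions and spins, and its first derivatives may be computed with $\hat S$ held fixed. The equations (2) have a unique solution for all time.*

**Proof.** Since $m>d/2+3$, we have $H^m\subset C^3$. The expression in (1) is a continuous quadratic function of $B$ whose quadratic part is at most $-\frac12\varepsilon\|B\|_m^2$. This gives existence, uniqueness and (11).

By (11), $(1-\Delta)^m\hat S$ is a finite combination of point masses at the $x_j$ and their first derivatives. Thus $\hat S$ is a spline with knots $x_j$. These distributions lie in $H^{1-m}$, so $\hat S\in H^{m+1}$.

The maps $x\mapsto\delta_x$ and $x\mapsto\partial_a\delta_x$ are $C^2$ with values in $H^{-m}$. Hence the solution $\hat S$ of the coercive linear equation (11), and with it $U$, is a $C^2$ function of the positions and spins. The variation of $\hat S$ does not contribute to the first derivatives of $U$, again by (11). So (2) are Hamilton's equations and have a locally Lipschitz right side. They preserve $|z|=1$, and the forces are bounded by compactness. The solution is therefore global. ∎

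We measure the distance between the worlds and $\Psi$ as follows. Put
$$w=v-u,\qquad\sigma=\hat S-S,\qquad\Theta=\Lambda(\hat S)-\Lambda(S).$$
Expansion of the quadratic function in (1) about its maximum shows that
$$G:=\tfrac12\operatorname{ave}\sum_a|\sigma_az|^2+\tfrac12\varepsilon\|\sigma\|_m^2=U+R(\Lambda(S))+\tfrac12\varepsilon\|S\|_m^2 .\tag{12}$$
Let
$$E=\tfrac12\operatorname{ave}|w|^2+R(Q)+G,$$
and note that $R(Q)=\operatorname{ave}|Qz|^2$. Constants below do not depend on $N$, on $\varepsilon$ or on the worlds.

The force error $\nabla\Theta$ is not controlled by $E$ uniformly in $\varepsilon$. The next lemma shows that its smooth averages are nevertheless linear statistics, up to an error $O(E+\varepsilon)$.

**Lemma 2.** *Let $\xi$ be a smooth real vector field and $A$ a smooth Hermitian field. Put*
$$KB=\xi\cdot\nabla B+i[A,B],\qquad Y_a=KS_a+(\partial_a\xi_b)S_b+\tfrac12\partial_a\operatorname{div}\xi+i\partial_aA .$$
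*Suppose that $Y_a\Psi=(\Gamma_a+i\beta_a)\Psi$, with $\Gamma_a$ smooth and Hermitian and $\beta_a$ real. Then*
$$R(K\Theta)=-R(\Lambda_S\Gamma)+O(E+\varepsilon).$$
*The constant depends on $\xi,A,\Gamma$ only through bounds for their $C^{m+1}$-norms.*

**Proof.** Put $(LB)_a=KB_a-(\partial_b\xi_a)B_b$. The operator $K$ obeys the product rule and preserves Hermitian fields, and
$$K(\partial_aB_a)=\partial_a(LB)_a+B_a\,\partial_a\operatorname{div}\xi-i[\partial_aA,B_a].$$
Hence
$$K\Lambda(B)=\Lambda_B(LB)+\tfrac12(\partial_b\xi_a)(B_aB_b+B_bB_a)+\tfrac12B_a\,\partial_a\operatorname{div}\xi-\tfrac i2[\partial_aA,B_a].$$
Subtract this identity for $B=S$ from the one for $B=\hat S$. The result is
$$K\Theta=\Lambda_{\hat S}(L\sigma)+\tfrac12(\partial_b\xi_a)(\sigma_a\sigma_b+\sigma_b\sigma_a)+\tfrac12(\sigma_aY_a+Y_a^*\sigma_a).\tag{13}$$
We apply $R$ to the three terms in turn.

Since $L\sigma\in H^m$, the first term gives $-\varepsilon(\sigma,L\sigma)_m-\varepsilon(S,L\sigma)_m$ by (11). Write $(\sigma,L\sigma)_m$ as a sum over derivatives $\partial^\alpha$ with $|\alpha|\le m$. Derivatives of $\sigma$ of order $m+1$ occur only in the integrals
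$$\int\operatorname{tr}(\partial^\alpha\sigma_a\,\xi\cdot\nabla\partial^\alpha\sigma_a)\,dx=-\tfrac12\int(\operatorname{div}\xi)\operatorname{tr}(\partial^\alpha\sigma_a\,\partial^\alpha\sigma_a)\,dx .$$
So $|(\sigma,L\sigma)_m|\le C\|\sigma\|_m^2$. Also $|(S,L\sigma)_m|\le C\|\sigma\|_m$, because $S$ is smooth. As $\varepsilon\|\sigma\|_m\le G+\varepsilon$, the first term contributes $O(G+\varepsilon)$.

The second term contributes $O(G)$ by (12).

The third gives $\operatorname{ave}\operatorname{Re}\langle\sigma_az,Y_az\rangle$. The matrix $Y_a-\Gamma_a-i\beta_a$ annihilates $e$, and $\operatorname{Re}\langle\sigma_az,i\beta_az\rangle=0$. By (10), we may therefore replace $Y_a$ by $\Gamma_a$ with an error $O(E)$. Finally, by (11),
$$\operatorname{ave}\operatorname{Re}\langle\sigma_az,\Gamma_az\rangle=R(\Lambda_{\hat S}\Gamma)-R(\Lambda_S\Gamma)=-\varepsilon(\hat S,\Gamma)_m-R(\Lambda_S\Gamma),$$
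and $\varepsilon(\hat S,\Gamma)_m=O(G+\varepsilon)$. ∎

The rest of the proof divides into three auxiliary problems.

**Problem A.** *Bound $E(t)$ in terms of $E(0)$.* We claim that
$$E(t)\le C(E(0)+\varepsilon),\qquad0\le t\le T.\tag{14}$$

**Proof.** Since $V-\Lambda(\hat S)=M-\Theta$, equations (2) give, for each world and each $C^1$ field $B$,
$$\frac{dw_a}{dt}=\langle z,(\partial_a\Theta-F_a)z\rangle-w\cdot\nabla u_a,\tag{15}$$
$$\frac d{dt}\langle z,Bz\rangle=\langle z,(\dot B+w\cdot\nabla B+i[B,\Theta])z\rangle .\tag{16}$$
Recall that $\dot Q=0$ and $\langle e,F_ae\rangle=\langle e,(\partial_aQ)e\rangle=0$. With (10) we obtain
$$\frac d{dt}\tfrac12\operatorname{ave}|w|^2=\operatorname{ave}w_a\langle z,(\partial_a\Theta)z\rangle+O(E),\qquad\frac d{dt}R(Q)=R(i[Q,\Theta])+O(E).$$
Next differentiate the last expression in (12), holding $\hat S$ fixed as Lemma 1 permits:
$$\frac{dG}{dt}=-\operatorname{ave}\langle z,(v\cdot\nabla\Theta+i[M,\Theta])z\rangle+R(\Lambda_S\partial_tS)+O(\varepsilon).$$
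In the sum of the three derivatives the terms with $w\cdot\nabla\Theta$ cancel. Thus
$$\frac{dE}{dt}=-R(K\Theta)+R(\Lambda_S\partial_tS)+O(E+\varepsilon),$$
where $K$ is formed with $\xi=u$ and $A=M-Q$. For this choice, (7) and (9) give $Y_a\Psi=-(\partial_tS_a+i\dot u_a)\Psi$. Lemma 2 applies with $\Gamma=-\partial_tS$ and yields $dE/dt=O(E+\varepsilon)$. Gronwall's inequality gives (14). ∎

By itself, (14) would bound the error of an observable only by a multiple of $(E(0)+\varepsilon)^{1/2}$, which is too large for a central limit theorem. We now remove the square root.

**Problem B.** *Carry an observable back from time $\tau$ to time $0$.* We claim that for arbitrary initial positions, with velocities and spins given by (3),
$$\Big|\theta_N(\tau)-\frac1N\sum_j\varphi_\tau(x_j(0))\Big|\le C\|f\|\,(E(0)+\varepsilon).\tag{17}$$

**Proof.** By linearity we may assume $\|f\|\le1$. We construct fields $A$ and $\xi$ on $[0,\tau]\times\mathbb T$ for which
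$$\ell(t)=R(A)+\operatorname{ave}\xi\cdot w$$
is nearly constant.

Let $\chi(t)=e^{-i(t-\tau)\mathcal H}\hat f\Psi(\tau)$. At time $\tau$,
$$\chi=\big(O+\eta\cdot u-i\eta\cdot S-\tfrac i2\operatorname{div}\eta\big)\Psi.\tag{18}$$
Use (5) to define Hermitian $\Gamma_a$ and real $\gamma_a$ by
$$iD_a\chi=(\Gamma_a+i\gamma_a)\Psi.\tag{19}$$
Let $\xi$ be the solution of
$$\dot\xi-\xi\cdot\nabla u=-\gamma,\qquad\xi(\tau)=\eta .\tag{20}$$
This is a linear ordinary differential equation along each flow line of $u$.

We first show that
$$\operatorname{Im}\langle\Psi,\chi\rangle+\tfrac12\operatorname{div}(\rho\xi)=0.\tag{21}$$
At time $\tau$ this follows from (18). Since $D_a\Psi=0$, we have $\langle\Psi,D_a^*y\rangle=-\partial_a\langle\Psi,y\rangle$ for every $y$. Hence, by (6),
$$\partial_t\langle\Psi,\chi\rangle+\operatorname{div}(u\langle\Psi,\chi\rangle)=\langle\Psi,D_0\chi\rangle=\tfrac12\partial_a\langle\Psi,iD_a\chi\rangle .$$
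The imaginary part of the right side is $\frac12\operatorname{div}(\rho\gamma)$. On the other hand, $J=\rho\xi$ satisfies $\partial_tJ=-\rho\gamma+J\cdot\nabla u-\partial_b(u_bJ)$, and so
$$\partial_t\operatorname{div}J+\operatorname{div}(u\operatorname{div}J)=-\operatorname{div}(\rho\gamma).$$
The left side of (21) thus solves the homogeneous continuity equation and vanishes at time $\tau$. This proves (21).

By (21) and (5), there is a smooth Hermitian field $A$ with $A\Psi=\chi+i(\xi\cdot S+\frac12\operatorname{div}\xi)\Psi$. In other words,
$$\chi=Z\Psi,\qquad Z=A-i\xi\cdot S-\tfrac i2\operatorname{div}\xi .\tag{22}$$
The group $e^{-it\mathcal H}$ is bounded on every Sobolev space for $|t|\le T$. If $r$ is large enough, the finitely many derivatives of $\xi,A,\Gamma$ needed below are therefore bounded uniformly in $\tau$ and $f$.

Apply $iD_a$ to (22), and use $D_a\chi=(\partial_aZ-[S_a,Z])\Psi$ together with (8). With $Y_a$ as in Lemma 2, this gives
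$$iD_a\chi=\big(Y_a+i\xi_b(\partial_bu_a-\partial_au_b)\big)\Psi .$$
Comparison with (19) and (20) shows that
$$Y_a\Psi=\big(\Gamma_a+i(\xi_b\partial_au_b-\dot\xi_a)\big)\Psi .$$
So Lemma 2 applies to the present $\xi,A,\Gamma$. Moreover $\operatorname{Im}\langle e,Y_ae\rangle=\langle e,(\partial_aA)e\rangle$, whence
$$\langle e,(\partial_aA)e\rangle+\dot\xi_a-\xi_b\partial_au_b=0.\tag{23}$$

Next apply $D_0$ to (22). By (6) and (19),
$$\dot Z\Psi=-\tfrac12D_a^*\big((\Gamma_a+i\gamma_a)\Psi\big)=\big(\Lambda_S\Gamma+i\gamma\cdot S+\tfrac i2\operatorname{div}\gamma\big)\Psi .$$
Direct differentiation of $Z$, with $\dot S_a\Psi$ taken from (7), gives
$$\dot Z\Psi=\Big(\dot A-\xi\cdot F-i(\dot\xi-\xi\cdot\nabla u)\cdot S-\tfrac i2\big((\partial_t+u\cdot\nabla)\operatorname{div}\xi-\xi\cdot\nabla\operatorname{div}u\big)\Big)\Psi .$$
By (20) and its divergence, the last two terms equal $i\gamma\cdot S$ and $\frac i2\operatorname{div}\gamma$. Comparing the two expressions, we get
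$$(\dot A-\xi\cdot F-\Lambda_S\Gamma)\Psi=0.\tag{24}$$

Now (15) and (16) give
$$\frac{d\ell}{dt}=R(\dot A-\xi\cdot F)+R(K\Theta)+\operatorname{ave}w_a\big(\langle z,(\partial_aA)z\rangle+\dot\xi_a-\xi_b\partial_au_b\big)+\operatorname{ave}w_aw_b\,\partial_a\xi_b .$$
The last term is $O(E)$. So is the third, by (23) and (10). By Lemma 2 the first two add up to
$$R(\dot A-\xi\cdot F-\Lambda_S\Gamma)+O(E+\varepsilon).$$
The matrix here is Hermitian and annihilates $e$ by (24), so (10) makes its contribution $O(E)$ as well. Together with (14), this yields $|\ell(\tau)-\ell(0)|\le C(E(0)+\varepsilon)$.

At time $\tau$ we have $f=\langle z,(O+\eta\cdot u)z\rangle+\eta\cdot w$. The Hermitian matrix $A-O-\eta\cdot u$ annihilates $e$, by (18) and (22). Hence $\ell(\tau)=\theta_N(\tau)+O(E(\tau))$. At time $0$ we have $w=0$, $z=e$ and $\langle e,Ae\rangle=\operatorname{Re}\langle\Psi,\chi\rangle/\rho_0=\varphi_\tau$. This proves (17). ∎

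**Problem C.** *Estimate $E(0)$.* We claim that
$$E(0)=O_P(N^{-1+\kappa})\tag{25}$$
for a random sample with $\varepsilon=1/N$, and that $E(0)\le C\varepsilon$ for a suitable choice of positions in (v).

**Proof.** All fields are now taken at $t=0$, where $E=G$ by (3). Putting $\Gamma=\sigma$ in (11) gives
$$2G=-R(\Lambda_S\sigma)-\varepsilon(S,\sigma)_m .\tag{26}$$
The last term is at most $C(\varepsilon G)^{1/2}$ in absolute value. Let $\nu$ be the empirical measure of the positions minus $\rho_0\,dx$, and put $y_a=\sigma_ae$ and $g_a=\langle e,y_a\rangle$. The function $\langle e,(\Lambda_S\sigma)e\rangle$ equals $\operatorname{div}(\rho_0g)/(2\rho_0)$ and so has mean zero under $\rho_0$. Therefore
$$R(\Lambda_S\sigma)=\tfrac12\int(\operatorname{div}g+g\cdot\nabla\log\rho_0)\,d\nu .\tag{27}$$

Suppose first that the positions are random. The Fourier coefficients $\nu_l$, $l\in\mathbb Z^d$, satisfy $\mathbb E|\nu_l|^2\le1/N$. Introduce the norm $\|y\|_*^2=\|y\|_0^2+\varepsilon\|y\|_m^2$, whose Fourier weights are
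$$\lambda_l=1+\varepsilon(1+4\pi^2|l|^2)^m .$$
Multiplication by a fixed smooth function is bounded in this norm, uniformly in $\varepsilon$. The Schwarz inequality gives
$$|R(\Lambda_S\sigma)|\le C\alpha\|y\|_*,\qquad\Big|\int|y|^2d\nu\Big|\le\beta\|y\|_*^2,$$
where
$$\alpha^2=\sum_l\frac{(1+|l|^2)|\nu_l|^2}{\lambda_l},\qquad\beta^2=\sum_{l,l'}\frac{|\nu_{l-l'}|^2}{\lambda_l\lambda_{l'}} .$$
Splitting the sums at $|l|=\varepsilon^{-1/(2m)}$, we find for $\varepsilon=1/N$
$$\mathbb E\alpha^2\le CN^{-1+\kappa},\qquad\mathbb E\beta^2\le CN^{-1+d/m}\to0 .$$

Since $\rho_0$ is bounded below and $\|y\|_m\le C\|\sigma\|_m$, (12) implies $2G\ge(c-\beta)\|y\|_*^2$ with a constant $c>0$. With probability tending to one, $\beta\le c/2$. On that event (26) gives $2G\le C(\alpha+\varepsilon^{1/2})G^{1/2}$, so $G\le C(\alpha^2+\varepsilon)$. This proves (25).

For (v) we use Moser's theorem [12]: two smooth positive densities of equal total mass on a closed connected manifold are related by a smooth diffeomorphism. Let $\Phi$ carry Lebesgue measure on $\mathbb T$ to $\rho_0\,dx$, and place the worlds at the images of the lattice $n^{-1}\mathbb Z^d/\mathbb Z^d$.

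For $h\in H^{m-1}$, the integral $\int h\,d\nu$ is then the sum of the Fourier coefficients of $h\circ\Phi$ over the nonzero points of $n\mathbb Z^d$. As $m-1>d/2$, the Schwarz inequality yields
$$\Big|\int h\,d\nu\Big|\le Cn^{-(m-1)}\|h\|_{m-1}=C\varepsilon\|h\|_{m-1}.\tag{28}$$
Now (26) and (27) give $2G\le C\varepsilon\|\sigma\|_m\le C(\varepsilon G)^{1/2}$, and so $G\le C\varepsilon$. ∎

**Proof of the Theorem.** Along each world, $|x-X|$ grows at a rate at most $C|x-X|+|w|$. So (i) follows from (14) and (25). Assertion (ii) follows from (17), (25) and the central limit theorem for independent summands, since $\kappa<\frac12$. Assertion (v) follows from (17), Problem C, and (28) with $h=\varphi_\tau$.

For (iii), note that $\varphi_\tau^2\rho_0\le|\chi(0)|^2$ pointwise and that $e^{i\tau\mathcal H}$ is unitary. This gives the bound on $s^2$.

The initial conditions (3) involve only the positions and the field $e(0,\cdot)$. Hence $\theta_N(\tau)$ is a statistic in the model described in (iii). Consider the densities $\rho_0(1+\lambda h)$, where $h$ is smooth and $\int h\rho_0\,dx=0$. The corresponding initial states are $(1+\lambda h)^{1/2}\Psi(0)$, and the derivative of $\theta(\tau)$ at $\lambda=0$ is
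$$2\operatorname{Re}\int\langle\tfrac12h\Psi(0),\chi(0)\rangle\,dx=\int h\varphi_\tau\rho_0\,dx .$$
These scores $h$ form a linear space which contains $\varphi_\tau-\theta(\tau)$, so that function is the efficient influence function. An estimate which is asymptotically linear in the efficient influence function is regular, and the limit law of every regular estimate is the convolution of $N(0,s^2)$ with some probability distribution ([15], Lemma 25.23 and Theorem 25.20). In view of (ii), this proves the efficiency.

For (iv), let $P\nu$ be the part of the Fourier series of $\nu$ with $|l|\le N^{1/(2m)}$. Summing the variances of the coefficients gives
$$\|P\nu\|_1^2=O_P(N^{-1+\kappa}),\qquad\|\nu-P\nu\|_{-m-d}=O_P(N^{-1}),$$
where the subscripts denote Sobolev norms. Let $\Omega$ be the solution of the Schrödinger equation with $\Omega(0)=\Psi(0)P\nu/(2\rho_0)$. At time $\tau$, uniformly for $\|f\|\le1$,
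$$\int\langle\Psi+\Omega,\hat f(\Psi+\Omega)\rangle\,dx=\theta(\tau)+\int\varphi_\tau\,P\nu\,dx+O(\|P\nu\|_1^2).$$
The right side equals $N^{-1}\sum_j\varphi_\tau(x_j(0))+O_P(N^{-1+\kappa})$, uniformly in $\tau$ and $f$. Since $\int P\nu\,dx=0$, the $L_2$-norm of $\Psi+\Omega$ is $1+O_P(N^{-1+\kappa})$. Let $\Psi_N$ be $\Psi+\Omega$ divided by its norm, and apply (ii). ∎

**Proof of the Corollary.** (a) For fixed $T$, the initial states whose solutions have no zero for $|t|\le T$ form an open subset of $C^\infty$. We show that it is dense.

A smooth solution can take any prescribed value at a given $(t,x)$. By compactness, there are smooth solutions $\Omega_1,\dots,\Omega_q$ whose values span $\mathbb C^k$ at every point with $|t|\le T+1$. For any smooth solution $\Psi$, the map
$$(c,t,x)\mapsto\Psi(t,x)+\sum_lc_l\Omega_l(t,x),\qquad c\in\mathbb C^q,\quad|t|<T+1,$$
is a submersion. Its zero set is a manifold of real dimension $2q+d+1-2k<2q$, whose projection on $\mathbb C^q$ is a null set. This proves density. Baire's theorem, applied to $T=1,2,\dots$, and normalization give (a).

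(b) The function $((1-\delta)^{1/2}\Psi,\ \delta^{1/2})$ is a normalized solution for the potential $V\oplus0$, and it has no zeros. The observable $(1-\delta)^{-1}(O\oplus0)$ has expectation $\theta(\tau)$ in this state. Apply (ii) and (iii). ∎

The inequality in (iii) can be strict. Take $d=k=1$, $V=0$, $\Psi=1$ and $f=\cos2\pi x$. Then
$$\varphi_\tau=\cos(2\pi^2\tau)\cos2\pi x,\qquad s^2=\tfrac12\cos^2(2\pi^2\tau).$$
Independent Bohmian particles would stay at rest and keep the variance $\frac12$, whereas the interacting worlds cancel this sampling error to first order at $\tau=1/(4\pi)$. The example also shows that the left side of (i) is not $o_P(N^{-1})$ in general.

Part (b) of the Corollary enlarges the system, and it does not assert that spinless worlds pass correctly through zeros of $\Psi$. Some restriction on zeros is unavoidable: two packets with disjoint supports give the same motion of the worlds whatever their relative phase, although they may interfere later (compare [16]). The constants in the remainder terms depend on $d$, $m$, $V$, $T$ and $\Psi$. I do not know whether the loss $N^\kappa$ in (iv) is necessary, or how fast $T$ may grow with $N$.
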